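# On optimal controls in coefficients for the thermistor problem: two counterexamples and a short proof of a corrected attainability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theorem 1 of Kogut (2019) asserts that a control problem in coefficients for the $p(x)$-thermistor system has an optimal solution whenever it has a feasible point with a log-Hölder exponent, and that some optimal solution is a limit of solutions to certain penalized problems. We show that both assertions are false as printed. We then prove them, by a short compactness argument, after two corrections. The temperature must lie within a prescribed distance of the duality solution of the heat equation, and the regularization parameter must be small enough relative to the penalty parameters. Neither correction can be omitted. The proof needs no higher integrability, no theorem on the convergence of fluxes, and no restriction on the gap between the bounds for the exponent.

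**Keywords:** thermistor problem, control in coefficients, $p(x)$-Laplacian, duality solution, penalization

## 1. Introduction

### 1.1. The settings

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma_D\cup\Gamma_N$, the two parts being disjoint and of positive measure. We take "sufficiently smooth" in Kogut (2019) to mean that $\partial\Omega$ is $C^1$ and that the two parts meet, if at all, along a $C^1$ hypersurface of $\partial\Omega$. The problem is

$$\text{Minimize}\quad J(\theta)=\int_\Omega|\theta-\theta_d|^r\,dx \tag{1}$$

subject to

$$\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\operatorname{div}g,\qquad u|_{\Gamma_D}=0,\qquad |\nabla u|^{p-2}\partial_\nu u|_{\Gamma_N}=0, \tag{2}$$

$$-\operatorname{div}(B\nabla\theta)=|\nabla u|^p,\qquad \theta|_{\partial\Omega}=0, \tag{3}$$

$$p=\sigma(\theta)\ \text{ a.e.},\qquad B\in\mathfrak B_{ad}. \tag{4}$$

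The following assumptions hold throughout.

- $r>1$, $r(N-2)<N$ and $\theta_d\in L^r(\Omega)$.
- $g\in L^\infty(\Omega)^N$, with $g\cdot\nu=0$ on $\Gamma_N$.
- $\sigma:\mathbb R\to[\alpha,\beta]$ is continuous, and $1<\alpha\le\beta<\infty$.
- $\mathfrak B_{ad}$ consists of the symmetric matrices $B\in BV(\Omega)^{N\times N}$ with $m_1I\le B\le m_2I$ and $\int_\Omega|Db_{ij}|\le\mu$, where $0<m_1\le m_2$.

Symmetry is implicit in Kogut (2019), where $\mathfrak B_{ad}$ is said to be bounded. That paper also assumes $\beta<\alpha N/(N-\alpha)$ when $\alpha<N$. Our proof does not need this, and our counterexamples satisfy it.

Put $\gamma=Nr/(N+r)$; if $\gamma<1$, read $W_0^{1,\gamma}$ as $W_0^{1,1}$. Fix an exponent $q\ge\gamma$ with $1<q<N/(N-1)$, so that $W_0^{1,q}(\Omega)\subset L^r(\Omega)$. Kogut's choice is $q=\max\{\frac{2N-1}{2N-2},\gamma\}$.

### 1.2. Feasible solutions and approximated problems

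Given $k_0>0$, let $\mathfrak S_{ad}$ be the set of continuous $p:\overline\Omega\to[\alpha,\beta]$ such that

$$|p(x)-p(y)|\le \frac{k_0}{\log(1/|x-y|)}\qquad\text{for }0<|x-y|\le\tfrac12 .$$

Let $V_p$ be the space of $v\in W^{1,1}(\Omega)$ with $v|_{\Gamma_D}=0$ and $\int_\Omega|\nabla v|^p<\infty$, normed by $\|\nabla v\|_{L^{p(\cdot)}}$. Let $\mathcal D$ consist of the restrictions to $\Omega$ of smooth functions on $\mathbb R^N$ that vanish on $\Gamma_D$. By Lemma 1 below, $\mathcal D$ is dense in $V_p$, so weak solutions and $H$-solutions of (2) coincide.

For $\delta\in[0,1]$ set

$$A_{p,\delta}(\xi)=|\xi|^{p(x)-2}\xi+\delta|\xi|^{\beta-2}\xi ,$$

and let $V_{p,\delta}$ be $V_p$ if $\delta=0$ and $V_\beta$ if $\delta>0$. Minimizing the strictly convex, coercive energy gives a unique $u=u_{p,\delta}\in V_{p,\delta}$ such that

$$\int_\Omega A_{p,\delta}(\nabla u)\cdot\nabla v=\int_\Omega g\cdot\nabla v\qquad\forall\,v\in V_{p,\delta}. \tag{5}$$

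Its Joule heat is $f_{p,\delta}=|\nabla u|^p+\delta|\nabla u|^\beta$. Taking $v=u$ and using $|g||\xi|\le\frac12|\xi|^p+C$, we get

$$\int_\Omega f_{p,\delta}=\int_\Omega g\cdot\nabla u\le C, \tag{6}$$

uniformly in $p$ and $\delta$.

Let $\Xi$ be the set of tuples $(B,u,\theta,p)$ that satisfy (2)–(4) with $p\in\mathfrak S_{ad}$ and $u\in V_p$, where $\theta\in W_0^{1,\gamma}(\Omega)$ solves (3) in the sense of distributions. This is Kogut's set $\widehat\Xi_0(0)$, and his *optimal solutions* are the minimizers of $J$ on it.

For $\varepsilon>0$ and $\tau\ge0$, the approximated problem $(P_{\varepsilon,\tau,\delta})$ is to minimize

$$J_{\varepsilon,\tau}=J(\theta)+\varepsilon\int_\Omega|\nabla\theta|^q+\frac1\varepsilon\Big(\|p-\sigma(\theta)\|_{L^2}^2-\tau^2\Big)^+ \tag{7}$$

over $B\in\mathfrak B_{ad}$, $p\in\mathfrak S_{ad}$, $u=u_{p,\delta}$ and distributional solutions $\theta\in W^{1,q}_0(\Omega)$ of

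$$-\operatorname{div}(B\nabla\theta)=f_{p,\delta}. \tag{8}$$

Kogut writes the right-hand side as $\operatorname{div}[(A_{p,\delta}(\nabla u)-g)u]+g\cdot\nabla u$. Testing (5) with $\varphi u$, $\varphi\in C_0^\infty(\Omega)$, shows that this is the same distribution.

### 1.3. Main results

Theorem 1 of Kogut (2019) makes two claims under the hypothesis $\Xi\ne\emptyset$:

- **(A)** An optimal solution exists.
- **(B)** Some optimal solution is a limit of solutions to $(P_{\varepsilon,\varepsilon,\varepsilon})$ as $\varepsilon\to0$. The convergence is weak-$*$ in $BV$ for $B$, weak in $W^{1,\alpha}$ for $u$, weak in $W^{1,\gamma}_0$ for $\theta$, and uniform for $p$.

We do not prove this statement as printed, because it is false (Theorem 2). We prove the following corrected form.

Let $G_Bf$ be the duality solution of $-\operatorname{div}(B\nabla\theta)=f$ (Section 2.2). For $0\le M<\infty$, define $\Xi^M$ and $(P^M_{\varepsilon,\tau,\delta})$ by adding the constraint

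$$\|\nabla(\theta-G_Bf_{p,\delta})\|_{L^q}\le M, \tag{9}$$

with $\delta=0$ in the case of $\Xi^M$. Every tuple of $\Xi$ with $\theta\in W_0^{1,q}(\Omega)$ belongs to some $\Xi^M$. If $\theta$ is the duality solution, as assumed in Kogut's Theorem 6, the tuple belongs to all of them.

**Theorem 1.** *Let $0\le M<\infty$ and $\Xi^M\ne\emptyset$.*

*(i) $J$ attains its minimum on $\Xi^M$, and every problem $(P^M_{\varepsilon,\tau,\delta})$ has a solution.*

*(ii) There is a function $\eta\ge0$ on $[0,1]$, independent of $\theta_d$, with $\lim_{\delta\to0}\eta(\delta)=\eta(0)=0$ and with the following property. Let $\varepsilon_n,\tau_n,\delta_n\to0$ satisfy*

$$\eta(\delta_n)^2\le\tau_n^2+o(\varepsilon_n). \tag{10}$$

*Then every sequence $(B_n,u_n,\theta_n,p_n)$ of solutions to $(P^M_{\varepsilon_n,\tau_n,\delta_n})$ has a subsequence along which*

$$\begin{gathered}B_n\overset{*}{\rightharpoonup}B^0\ \text{ in }BV,\qquad u_n\to u^0\ \text{ in }W^{1,\alpha},\\ \theta_n\rightharpoonup\theta^0\ \text{ in }W_0^{1,q},\qquad p_n\to p^0\ \text{ uniformly}.\end{gathered} \tag{11}$$

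*Every such limit minimizes $J$ on $\Xi^M$, and the minimal values converge to $\min_{\Xi^M}J$. If $M=0$, the convergence of $\theta_n$ is strong.*

Condition (10) can always be met. One may keep $\delta=\varepsilon$ and take $\tau=\max\{\varepsilon,\eta(\varepsilon)\}$. One may also keep $\tau=\varepsilon$ and take $\delta$ small enough, even $\delta=0$.

**Theorem 2.** *Let $\Omega$ be the unit disc, $\Gamma_D$ a half-circle, $r=6$ and $q=\gamma=3/2$.*

*(i) There are data with $\Xi^0\neq\emptyset$ for which $J$ has no minimizer on $\Xi$.*

*(ii) There are data, with $\mathfrak B_{ad}=\{I\}$ and $\sigma$ Hölder continuous, for which (9) holds automatically and the optimal solution exists and is unique, but is not a limit of solutions to $(P_{\varepsilon,\varepsilon,\varepsilon})$ along any sequence $\varepsilon\to0$.*

The two examples correspond to two steps in Kogut (2019). In his Proposition 2, a bound on $\nabla\theta$ is inferred from the comparison (81) of total costs, which does not imply it. In his Theorems 5 and 6, a rate of convergence is obtained by passing to a subsequence $\delta(\varepsilon)$. That rate is in terms of $\varepsilon$, whereas the penalty requires one in terms of $\delta(\varepsilon)$.

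The approximation scheme comes from Kogut (2019) and D'Apice, De Maio and Kogut (2021), who build on Zhikov (2011). We know of no other proof or correction of the theorem. Our proof rests on one fact: the Joule heat is a continuous $L^1$-valued function of $(p,\delta)$.

Stability results of this kind are known. See Andreianov, Bendahmane and Ouaro (2010), who use Young measures, and Chipot and de Oliveira (2019), who combine a $\beta$-Laplacian perturbation with monotonicity. We prove the version we need directly, by the classical method of Minty, Leray and Lions. The first counterexample adapts the solutions of Serrin (1964), with a logarithmic factor as in Jin, Maz'ya and Van Schaftingen (2009).

## 2. Auxiliary results

### 2.1. On the density of smooth functions

The next lemma is the mollification argument of Zhikov (1995). We include it because of the mixed boundary conditions.

**Lemma 1.** *If $p\in\mathfrak S_{ad}$, then $\mathcal D$ is dense in $V_p$.*

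*Proof.* By truncation and a partition of unity, it suffices to approximate a bounded $v\in V_p$ supported in one chart. In suitable bi-Lipschitz coordinates, $\Omega$ is locally $H$ or $H\cap\{y_1>0\}$, where $H=\mathbb R^N$ or $H=\{y_2>0\}$. The set $\Gamma_D$ is locally empty in the first case and is the face $y_1=0$ in the second. (Where $\Gamma_D$ meets $\Gamma_N$, flatten the boundary and the interface, then halve the polar angle.) The exponent remains log-Hölder.

Extend $v$ by zero to an element of $W^{1,1}(H)$. Take a mollifier $\zeta\ge0$ supported in $\{|z|<1,\ z_1<0<z_2\}$, and put

$$v_h(y)=\int v(y+hz)\zeta(z)\,dz .$$

Then $v_h$ is smooth and vanishes near $\overline{\Gamma_D}$. Moreover, $\nabla v_h\to\nabla v$ in $L^1$ and $|\nabla v_h|\le Ch^{-N}$.

Let $p_h(y)$ be the infimum of $p$ over the points of the domain within distance $h$ of $y$. Since $0\le p-p_h\le C/\log(1/h)$, the last bound and Jensen's inequality give

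$$|\nabla v_h(y)|^{p(y)}\le C|\nabla v_h(y)|^{p_h(y)}\le C\int\big(1+|\nabla v|^p\big)(y+hz)\,\zeta(z)\,dz .$$

The right-hand side converges in $L^1$ on bounded sets. By Vitali's theorem, $\int|\nabla v_h-\nabla v|^p\to0$. In the original coordinates, $v_h$ is Lipschitz and vanishes near $\overline{\Gamma_D}$, so it is a $W^{1,\beta}$-limit of elements of $\mathcal D$. □

### 2.2. On duality solutions

For $f\in L^\infty(\Omega)$, let $G_Bf\in H_0^1(\Omega)$ be the Lax–Milgram solution of $-\operatorname{div}(B\nabla\theta)=f$. The classical estimate of Stampacchia (1965) states that, for $1<q<N/(N-1)$,

$$\|\nabla G_Bf\|_{L^q}\le C(\Omega,q,m_1)\,\|f\|_{L^1}. \tag{12}$$

Thus $G_B$ extends to a bounded operator from $L^1(\Omega)$ to $W_0^{1,q}(\Omega)$. The extension gives the duality solution, which is also a distributional solution.

**Lemma 2.** *If $B_n,B\in\mathfrak B_{ad}$, $B_n\to B$ in $L^1$ and $f_n\to f$ in $L^1$, then $G_{B_n}f_n\to G_Bf$ in $W_0^{1,q}(\Omega)$.*

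*Proof.* By (12) and density, it suffices to treat $f_n=f\in L^\infty(\Omega)$. Then

$$m_1\|\nabla(G_{B_n}f-G_Bf)\|_{L^2}\le\|(B_n-B)\nabla G_Bf\|_{L^2}\to0$$

by dominated convergence, and $q<2$. □

## 3. On the continuity of the state

**Lemma 3.** *Let $p_n\to p$ uniformly in $\mathfrak S_{ad}$ and $\delta_n\to\delta$ in $[0,1]$. Then $u_{p_n,\delta_n}\to u_{p,\delta}$ in $W^{1,\alpha}(\Omega)$ and $f_{p_n,\delta_n}\to f_{p,\delta}$ in $L^1(\Omega)$.*

*Proof.* Write $u_n,f_n,A_n$ for the objects associated with $(p_n,\delta_n)$, and $u,f,A,V$ for those associated with $(p,\delta)$. Since the limit is prescribed, we may pass to subsequences freely.

*Step 1: a weak limit.* By (6), we may assume $u_n\rightharpoonup w$ in $V_\alpha$. We claim that $w\in V$. If $\delta>0$, then $u_n$ is bounded in $V_\beta$ for large $n$, and the claim follows. If $\delta=0$, fix $0<t<\alpha-1$. For large $n$ we have $|\nabla u_n|^{p-t}\le1+f_n$, so convexity gives $\int|\nabla w|^{p-t}\le|\Omega|+C$. Now let $t\to0$ and apply Fatou's lemma.

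*Step 2: pointwise convergence of gradients.* For $v\in\mathcal D$ put

$$Q_n(v)=\big(A_n(\nabla u_n)-A_n(\nabla v)\big)\cdot(\nabla u_n-\nabla v)\ge0 .$$

By (5) and the uniform convergence $A_n(\nabla v)\to A(\nabla v)$,

$$\int_\Omega Q_n(v)=\int_\Omega(g-A_n(\nabla v))\cdot\nabla(u_n-v)\ \longrightarrow\ \int_\Omega(g-A(\nabla v))\cdot\nabla(w-v).$$

By Hölder's inequality, the last integral tends to zero as $v\to w$ in $V$. Lemma 1 and a diagonal choice therefore give a subsequence and functions $v_n\in\mathcal D$ such that $Q_n(v_n)\to0$ and $\nabla v_n\to\nabla w$ almost everywhere.

At a point where both limits hold, suppose that $|\nabla u_n-\nabla v_n|\ge\lambda>0$ along a subsequence. We may assume that the unit directions $e_n$ of these differences converge to some $e$. Monotonicity along the segment gives

$$Q_n(v_n)\ge\lambda\big(A_n(\nabla v_n+\lambda e_n)-A_n(\nabla v_n)\big)\cdot e_n .$$

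The right-hand side tends to $\lambda(A(\nabla w+\lambda e)-A(\nabla w))\cdot e>0$, a contradiction. Hence $\nabla u_n\to\nabla w$ almost everywhere.

*Step 3: identification of the limit.* We have $|A_n(\nabla u_n)|^{\beta/(\beta-1)}\le C(1+f_n)$. By (6) and Step 2, $A_n(\nabla u_n)\to A(\nabla w)$ in $L^1$. So $w$ satisfies (5) for all $v\in\mathcal D$, and hence for all $v\in V$. Thus $w=u$.

Now $0\le f_n\to f$ almost everywhere, and

$$\int_\Omega f_n=\int_\Omega g\cdot\nabla u_n\to\int_\Omega g\cdot\nabla u=\int_\Omega f .$$

Scheffé's lemma gives $f_n\to f$ in $L^1$. Since $|\nabla u_n|^\alpha\le1+f_n$, Vitali's theorem gives $\nabla u_n\to\nabla u$ in $L^\alpha$. □

## 4. Existence and asymptotic analysis: proof of Theorem 1

We treat the difference in (9) as an additional control. Let $K$ be the set of triples $c=(B,p,z)$ with

$$B\in\mathfrak B_{ad},\quad p\in\mathfrak S_{ad},\quad z\in W_0^{1,q}(\Omega),\quad \operatorname{div}(B\nabla z)=0,\quad\|\nabla z\|_{L^q}\le M .$$

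Convergence in $K$ means weak-$*$ convergence of $B$ in $BV$ (hence convergence in $L^1$), uniform convergence of $p$, and weak convergence of $z$.

The set $K$ is sequentially compact, by the $BV$ compactness theorem, the Arzelà–Ascoli theorem and reflexivity. The equation for $z$ passes to the limit because the bounded matrices $B_n$ converge in every $L^s$, $s<\infty$.

Define

$$\theta_\delta(c)=G_Bf_{p,\delta}+z,\qquad D_\delta(c)=\|p-\sigma(\theta_\delta(c))\|_{L^2}.$$

The feasible tuples of $(P^M_{\varepsilon,\tau,\delta})$ are exactly $(B,u_{p,\delta},\theta_\delta(c),p)$ with $c\in K$. The set $\Xi^M$ consists of those with $\delta=0$ and $D_0(c)=0$. By (6) and (12), $\theta_\delta(c)$ is uniformly bounded in $W_0^{1,q}$.

By Lemmas 2 and 3, if $(c_n,\delta_n)\to(c,\delta)$, then

$$\theta_{\delta_n}(c_n)-z_n\to\theta_\delta(c)-z\quad\text{strongly in }W_0^{1,q}(\Omega).$$

Hence $\theta_{\delta_n}(c_n)\to\theta_\delta(c)$ weakly in $W^{1,q}_0$ and in $L^r$, and also in measure. Since $\sigma$ is bounded and continuous, we obtain the following on $K\times[0,1]$:

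- $\sigma(\theta_\delta(c))\in L^2(\Omega)$ and $D_\delta(c)$ are continuous;
- $J(\theta_\delta(c))$ and $\|\nabla\theta_\delta(c)\|_{L^q}$ are lower semicontinuous;
- for fixed $c$, $J(\theta_\delta(c))$ is continuous in $\delta$.

*Proof of (i).* The set $\{D_0=0\}$ is compact and nonempty, so $J(\theta_0(\cdot))$ attains its minimum $J^*$ there, at some $c^*$. Likewise, (7) attains its minimum on $K$.

*Proof of (ii).* Put

$$\eta(\delta)=\sup_{c\in K}\|\sigma(\theta_\delta(c))-\sigma(\theta_0(c))\|_{L^2}.$$

Compactness and continuity give $\eta(\delta)\to0$ as $\delta\to0$. Also $D_\delta(c^*)\le\eta(\delta)$.

Let $c_n$ solve the $n$-th problem, with minimal value $J_n$. Comparing with $c^*$ and using (10), we get

$$J_n\le J(\theta_{\delta_n}(c^*))+C\varepsilon_n+\frac{(\eta(\delta_n)^2-\tau_n^2)^+}{\varepsilon_n}=J^*+o(1). \tag{13}$$

In particular, $D_{\delta_n}(c_n)^2\le\tau_n^2+C\varepsilon_n\to0$.

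Every subsequence of $c_n$ has a further subsequence converging to some $c^0\in K$. Along it, the corresponding tuples converge as in (11), and $\theta_n$ converges strongly if $M=0$. By continuity, $D_0(c^0)=0$. Therefore

$$J^*\le J(\theta_0(c^0))\le\liminf J_n\le\limsup J_n\le J^* .$$

So $c^0$ is optimal, and $J_n\to J^*$ along the whole sequence. □

**Remark 1.** Suppose that, for every $B\in\mathfrak B_{ad}$, the equation $\operatorname{div}(B\nabla z)=0$ has only the trivial solution in $W_0^{1,\gamma}(\Omega)$. Then (9) is automatic, and (A) holds as printed. If also $\eta(\varepsilon)=o(\sqrt\varepsilon)$, then so does (B).

Without (10), the inequality in (13) still gives $D_{\delta_n}(c_n)\to0$. The limits then remain feasible, but they need not be optimal.

## 5. On the need for both corrections: proof of Theorem 2

Throughout this section, $\Omega$, $\Gamma_D$, $r$ and $q$ are as in Theorem 2. We write $x=\rho e$ with $e=(\cos\phi,\sin\phi)$.

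### 5.1. Non-existence of optimal solutions

Take $g=0$, $\alpha=\beta=2$, $\sigma\equiv2$, $m_1=1/50$ and $m_2=1$. Then $(I,0,0,2)\in\Xi^0$. With $t=\log(1/\rho)$ and $\frac14\le\kappa\le\frac13$, define

$$h_\kappa(t)=\frac{\sinh\kappa t}{(100+t^2)^{1/4}},\qquad b_\kappa=\frac{h_\kappa''}{h_\kappa}=\kappa^2-\frac{\kappa t\coth\kappa t}{100+t^2}+\frac{3t^2-200}{4(100+t^2)^2},$$

$$\theta_\kappa=h_\kappa(t)\cos\phi,\qquad B_\kappa=e\otimes e+b_\kappa(t)\,(I-e\otimes e).$$

Since $y\coth y\le1+y$, we have $|b_\kappa-\kappa^2|\le1/25$, and so $m_1I\le B_\kappa\le m_2I$. The derivatives $b_\kappa'$ are uniformly bounded, so $|\nabla B_\kappa|\le C/\rho$, which is integrable. Hence all $B_\kappa$ belong to $\mathfrak B_{ad}$ once $\mu$ is large enough.

Away from the origin,

$$\operatorname{div}(B_\kappa\nabla\theta_\kappa)=\rho^{-2}(h_\kappa''-b_\kappa h_\kappa)\cos\phi=0 .$$

Also $|\nabla\theta_\kappa|\le C\rho^{-1-\kappa}$, so $\theta_\kappa\in W_0^{1,3/2}(\Omega)$ for $\kappa<\frac13$. The radial derivative of $\theta_\kappa$ has mean zero on circles. Hence, for $\varphi\in C_0^\infty(\Omega)$,

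$$\int_{|x|>\rho}B_\kappa\nabla\theta_\kappa\cdot\nabla\varphi=-\int_{|x|=\rho}(\varphi-\varphi(0))\,\partial_\rho\theta_\kappa=O(\rho^{1-\kappa})\to0\quad\text{as }\rho\to0 .$$

Thus $(B_\kappa,0,\theta_\kappa,2)\in\Xi$ for $\kappa<\frac13$.

Choose $\theta_d=\theta_{1/3}$. Then

$$\int_\Omega|\theta_d|^6\le C\int_0^\infty\frac{dt}{(100+t^2)^{3/2}}<\infty,\qquad \int_\Omega|\nabla\theta_d|^{3/2}\ge c\int_1^\infty\frac{dt}{(100+t^2)^{3/8}}=\infty,$$

where the second bound uses only the angular derivative. Since $|\theta_\kappa|\le|\theta_d|$, dominated convergence gives $J(\theta_\kappa)\to0$ as $\kappa\uparrow\frac13$. So $\inf_\Xi J=0$. The infimum is not attained, because $\theta_d\notin W_0^{1,3/2}(\Omega)$. This proves (i). □

### 5.2. Non-attainability with $\tau=\delta=\varepsilon$

In this example the regularization lowers the optimal temperature slightly. This moves it into many small dips of $\sigma$, at a cost that the penalty cannot absorb.

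*Step 1: the data.* Take $m_1=m_2=1$, $\alpha=\frac32$, $\beta=2$, $k_0=3$ and $a=\frac1{16}$. A harmonic function in $W_0^{1,1}(\Omega)$ vanishes, so every temperature is the duality solution. Put

$$\rho_k=\tfrac12+k^{-2},\qquad Z=[0,\tfrac12]\cup\bigcup_{k\ge1}[\rho_{2k+1},\rho_{2k}],\qquad E=\{x:|x|\in Z\},$$

$$g=-a\,e\,\mathbf 1_E,\qquad u^*(x)=a\int_{|x|}^1\mathbf 1_Z(t)\,dt,\qquad f^*=a^2\mathbf 1_E .$$

Then $\nabla u^*=g$, and $u^*$ vanishes for $|x|\ge\frac34$.

Let $\theta^*=G_If^*=\Theta(|x|)$. From $-\Theta'(\rho)=a^2\rho^{-1}\int_0^\rho t\,\mathbf 1_Z(t)\,dt$ we see that $\Theta$ is strictly decreasing and that

$$\frac{a^2}8\le-\Theta'\le\frac{a^2}2\ \text{ on }[\tfrac12,1],\qquad a\,\Theta(0)\le\frac{a^2}{64}\le\Theta(\tfrac78). \tag{14}$$

Define

$$P(\rho)=\max\{\tfrac32,\ 2-\operatorname{dist}(\rho,Z)^{1/8}\},\qquad p^*(x)=P(|x|),\qquad \sigma(\Theta(\rho))=P(\rho),$$

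and extend $\sigma$ to $\mathbb R$ by constants. Then $\sigma$ is Hölder continuous, and $\sigma=\frac32$ on $[0,\Theta(\frac78)]$. Also $p^*\in\mathfrak S_{ad}$, because $t^{1/8}\log(1/t)<3$.

Since $p^*=2$ on $E$, the tuple $(I,u^*,\theta^*,p^*)$ belongs to $\Xi$. With $\theta_d=\theta^*$, it is the unique optimal solution.

*Step 2: the approximated minima are bounded.* For $p\equiv\frac32$ and $\delta=\varepsilon$, the state is $u=\lambda u^*$, $\theta=\lambda\theta^*$, where $(\lambda a)^{1/2}+\varepsilon\lambda a=a$. Here $0<\lambda\le a$, so (14) gives $\sigma(\theta)=p$, and the penalty vanishes. Consequently, every solution $(I,u,\theta,p)$ of $(P_{\varepsilon,\varepsilon,\varepsilon})$ satisfies

$$\|p-\sigma(\theta)\|_{L^2}^2\le C\varepsilon .$$

Suppose that, for such solutions, $p\to p^*$ uniformly along a sequence $\varepsilon\to0$. We derive a contradiction. Below, $c$ and $C$ denote positive constants independent of $\varepsilon$. Put

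$$b=(a^{p-2}-1+\varepsilon)\mathbf 1_E,\qquad \ell=\int_\Omega b .$$

On $E$ we have $b\ge\varepsilon+2-p$, and $b\to0$ uniformly. Therefore

$$\int_\Omega b^2=o(\ell),\qquad \int_E(2-\sigma(\theta))^2\le2\int_\Omega b^2+C\varepsilon\le C\ell . \tag{15}$$

*Step 3: expansion of the heat.* Write $A=A_{p,\varepsilon}$ and $f=f_{p,\varepsilon}$, and set

$$j=A(\nabla u),\qquad w=\nabla u-g,\qquad Q=(j-A(g))\cdot w\ge0 .$$

Note that $A(g)=(1+b)g$.

On $E$ we have $Q\ge c\min\{|w|,|w|^2\}$. For $|w|\le1$ this holds because $DA(\xi)\ge cI$ for $0<|\xi|\le2$. For $|w|>1$ it follows by monotonicity along rays. Hence $b|w|\le\frac12Q+Cb^2$ for small $\varepsilon$.

Testing (5) with $u-u^*$ gives $\int Q=-\int b\,g\cdot w$. It follows that

$$\int_\Omega Q+\int_\Omega b|w|=o(\ell).$$

Let $R$ stand for any function with $\|R\|_{L^1}=o(\ell)$. On $E$, the map $A$ is uniformly $C^2$ near $g$ and grows at most linearly. So its first-order Taylor remainder at $g$ is $O(\min\{|w|,|w|^2\})=O(Q)$. Moreover, on $E$,

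$$DA(g)g=((p-1)a^{p-2}+\varepsilon)g=(1+O(b))g .$$

Since $g=0$ off $E$, we obtain on all of $\Omega$

$$(j-g)\cdot g=a^2b+g\cdot w+R .$$

As $f=j\cdot g+A(g)\cdot w+Q$ and $f^*=|g|^2$, this yields

$$f^*-f=-a^2b-2g\cdot w+R=a^2b-2(j-g)\cdot g+R. \tag{16}$$

*Step 4: the drop in temperature.* Let $s=\theta^*-\theta=G_I(f^*-f)$ and $\psi(x)=-\log\max\{|x|,\frac12\}$. Averaging the Poisson equation over circles gives

$$\int_{S^1}s(e/2)\,de=\int_\Omega\psi\,(f^*-f).$$

The field $\psi g$ is the gradient of a radial Lipschitz function that vanishes near $\partial\Omega$. So $\int\psi\,(j-g)\cdot g=0$ by (5). Since $\psi\ge\log\frac43$ on $E$, the second form of (16) gives

$$\int_{S^1}s(e/2)\,de\ge c\ell . \tag{17}$$

Now split the first form of (16) into $-a^2b-2(g\cdot w)\mathbf 1_{\{|w|\le1\}}$ and the rest. The first part has squared $L^2$-norm $o(\ell)$, and the rest has $L^1$-norm $o(\ell)$. By $H^2$-regularity and (12), $s=s_1+s_2$, where both terms vanish on $\partial\Omega$ and

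$$\|s_1\|_{H^2}^2+\|\nabla s_2\|_{L^1}=o(\ell).$$

For almost every $e$, define

$$X(e)=\sup_{\frac12\le\rho\le1}|\partial_\rho s_1(\rho e)|^2+\sup_{\frac12\le\rho\le1}|s_2(\rho e)|,\qquad Y(e)=\int_{Z\cap[\frac12,1]}\big(2-\sigma(\theta(\rho e))\big)^2d\rho .$$

The one-dimensional Sobolev inequalities on rays, together with (15), give

$$\int_{S^1}X=o(\ell),\qquad\int_{S^1}Y\le C\ell . \tag{18}$$

*Step 5: an estimate on each ray.* We claim that for every $L>0$ there is $C_L\ge16$, independent of $\varepsilon$ and $e$, such that

$$s_0:=s(e/2)\le Y(e)/L+C_LX(e). \tag{19}$$

We may assume $s_0>C_LX$. Since $s_0\le\frac12\sqrt X+X$, this forces $s_0\le1/C_L$. Thus $s_0$ is as small as we wish when $C_L$ is large.

For $\frac12\le\rho\le\frac12+\sqrt{s_0}$ we have

$$|s(\rho e)-s_0|\le\sqrt{Xs_0}+2X\le s_0/2 .$$

Put $h=s_0/a^2$. By (14), for these $\rho$ we can write $\theta(\rho e)=\Theta(\rho+t)$ with some $t=t(\rho)\in[h,12h]$.

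Consider the integers $k\ge2$ such that

$$(2k)^{-2}\le\sqrt{s_0},\qquad \rho_{2k}-\rho_{2k+1}\ge13h .$$

They include all $k$ between $s_0^{-1/4}$ and $cs_0^{-1/3}$, so there are at least $cs_0^{-1/3}$ of them. For each one, the gap $(\rho_{2k},\rho_{2k-1})$ of $Z$ is also longer than $13h$.

If $\rho\in[\rho_{2k}-h/2,\rho_{2k}]\subset Z$, then $\rho+t$ lies in that gap, at distance at least $h/2$ from $Z$. Hence $2-\sigma(\theta(\rho e))\ge(h/2)^{1/8}$. Summing over $k$,

$$Y(e)\ge c\,s_0^{-1/3}\,h^{5/4}\ge c\,s_0^{11/12}\ge Ls_0$$

once $C_L$ is large enough. This proves (19).

Finally, integrate (19) over $S^1$. By (17) and (18),

$$c\ell\le C\ell/L+C_L\,o(\ell).$$

Choosing $L>2C/c$ and letting $\varepsilon\to0$ gives a contradiction. This proves (ii). □

## 6. Conclusion

Theorem 1 of Kogut (2019) fails for two independent reasons. Distributional temperatures need not be bounded in the Sobolev norm along a minimizing sequence. Also, the regularization can disturb the relation $p=\sigma(\theta)$ by more than the penalty tolerates. Under (9) and (10), the controls form a compact set on which the state depends continuously. Existence and attainability then follow from the direct method and the single comparison (13).
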